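# A Short Proof of the Hardness of Placing Regenerators for Multiple Sets of Requests

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the $(d,p)$-TOTAL REGENERATORS problem, an optical network must be able to carry any one of $p$ given sets of lightpaths, regenerating each signal after at most $d$ hops, with as few regenerators as possible. Mertzios, Sau, Shalom, and Zaks proved that for all fixed $d,p\ge 2$ the problem has no PTAS unless P = NP, even for networks of maximum degree 3 and lightpaths of length at most $2d$. We give a simpler proof. It is a single reduction from vertex cover in cubic graphs, the same for all $d,p\ge2$, and it is analyzed by one count. It needs no edge-decomposition theorem, no parity cases, and no relocation of regenerators. It also lowers the length bound from $2d$ to $d+2$. Unless P = NP, this bound is best possible for $p=2$, and the best possible bound for $p\ge3$ is $d+1$.**

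***Index Terms*—Optical networks, regenerators, vertex cover, hardness of approximation.**

## I. Introduction

### A. Background

An optical signal degrades along its route and has to be restored after a bounded number of hops. The device that does this, a regenerator, is expensive and serves one lightpath at a time. Flammini *et al.* [1] studied the complexity of minimizing the number of nodes that host regenerators. Mertzios, Sau, Shalom, and Zaks [2] proposed to count the regenerators themselves, in a network that has to support several alternative traffic patterns. Only one pattern is active at a time, so lightpaths of different patterns may share a regenerator.

The main theorem of [2], Theorem 1 there, excludes a PTAS for this problem unless P = NP. The only earlier proof we know of is the original one, which has four stages:

1. Vertex cover is shown to remain APX-hard when each edge of a cubic graph is subdivided twice.
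2. The edges of the subdivided graph are split into two families of short disjoint paths. This uses the theorem that every cubic graph decomposes into two linear forests [3], [4].
3. These paths yield a reduction for two patterns and hop bound 2.
4. For a larger hop bound, the paths are merged and oriented so as to give each edge a parity. The graph is subdivided again, differently for even and odd bounds, and the lightpaths are extended so that parities alternate. A vertex cover is then recovered by moving regenerators along the lightpaths.

### B. Definitions

We use the model of [2]. A *lightpath* is a simple path in an undirected graph $G$. Its *length* is its number of edges, and all its vertices except the two ends are *internal*. Fix integers $d,p\ge1$. We call a set of $d$ consecutive internal vertices of a lightpath a *window* of that lightpath.

Let $L_1,\dots,L_p$ be sets of lightpaths, where members of different sets count as different objects. An *assignment* specifies a value $\mathrm{reg}(x,\ell)\in\{0,1\}$ for each vertex $x$ and lightpath $\ell$, the value 1 meaning that $\ell$ uses a regenerator at $x$. It is *feasible* if every lightpath uses a regenerator in each of its windows. In the terminology of [2], every lightpath is then *$d$-satisfied*.

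> $(d,p)$-TOTAL REGENERATORS ($(d,p)$-TR)
>
> **Input:** A graph $G$ and sets $L_1,\dots,L_p$ of lightpaths in $G$.
>
> **Output:** A feasible assignment.
>
> **Objective:** Minimize the *cost* $\sum_{x\in V(G)}\mathrm{reg}(x)$, where $\mathrm{reg}(x)=\max_i\sum_{\ell\in L_i}\mathrm{reg}(x,\ell)$.

### C. Our contribution

In Section III we prove that for all fixed $d,p\ge2$, $(d,p)$-TR has no PTAS unless P = NP, even if $G$ has maximum degree at most 3 and the lightpaths have length at most $d+2$. Since $d+2\le2d$, this implies Theorem 1 of [2] in full. Section IV, which is not needed for that proof, determines the exact length at which the problem becomes hard.

The reduction replaces each vertex of a cubic graph by a path with $d-1$ vertices, and each edge by a path with $d$ vertices. The path of an edge always needs one regenerator. It needs a second one if the paths of both endpoints have none. Summing over all the paths gives the result.

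Several ingredients come from earlier work. From [2] we keep the source problem, the final $(1+4\varepsilon)$ estimate, and the idea of making the lightpaths of each set internally disjoint. For $d=2$ our network is that of [2], and our count is the classical one for double subdivisions, which goes back to Poljak [5] and appears in [2, Lemma 1]. Viewing feasibility as a covering condition on subpaths, and padding lightpaths with private vertices, are familiar from the location problem [1], [6]. What is new is the layout of the lightpaths. It treats all $d$ at once, and it requires only a spanning tree in place of the decomposition theorem. We use no result of [2].

## II. Preliminaries

**Graphs.** Graphs are finite and simple, and in set expressions we identify a path with its vertex set. The maximum degree of $G$ is $\Delta(G)$. A *vertex cover* of $H$ is a set of vertices meeting every edge, and $\tau(H)$ is the least size of one. If $H$ is *cubic*, that is, 3-regular, then each vertex covers three edges, so
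$$|E(H)|\le 3\,\tau(H). \tag{1}$$

**Complexity and approximation algorithms.** A PTAS for a minimization problem provides, for each fixed $\varepsilon>0$, a polynomial-time algorithm whose solutions cost at most $1+\varepsilon$ times the optimum. Our hardness proof relies on one external result, which is also the starting point of [2].

*Fact 1 (Alimonti and Kann [7]):* Unless P = NP, MINIMUM VERTEX COVER has no PTAS in cubic graphs.

## III. Hardness for general graphs

Fix $d,p\ge2$, and let $H=(V,E)$ be a cubic graph. We first build, in polynomial time, an instance of $(d,p)$-TR. We then prove two short lemmas about it and deduce the theorem.

**Owners.** We let each vertex of $H$ *own* exactly one incident edge, so that no edge has two owners. This can be done in the following standard way. In each component take a spanning tree and an edge outside it, which exists because a cubic graph is not a tree. Root the tree at an endpoint of that edge. The root owns that edge, and every other vertex owns the edge to its parent.

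**The network.** The vertex set of $G$ is partitioned into the following paths, called *blocks*:

- for each edge $e=\{u,v\}\in E$, a path $B_e$ with $d$ vertices, whose two ends are named $u_e$ and $v_e$;
- for each vertex $v\in V$, a path $B_v$ with $d-1$ vertices, from $v$ to a vertex $v'$ (so $v'=v$ if $d=2$).

For each $v\in V$, let $e$ be the edge that $v$ owns and let $f,g$ be its other two edges. Add the edges $\{v,v_e\}$, $\{v,v_f\}$, and $\{v',v_g\}$, as in Fig. 1. The resulting graph $G$ is $H$ with every edge subdivided at least $d$ times. Hence all its degrees are 2 or 3, and all its cycles have length at least $3(d+1)$.

```
                [----- B_e -----]
                v_e --- ... --- u_e
                 |
 ... --- v_f --- v --- ... --- v' --- v_g --- ...
 -- B_f ---]    [----- B_v -----]     [--- B_g --
```

*Fig. 1. The network around a vertex $v$ that owns $e=\{u,v\}$. The path $P_v$ runs from $v_f$ to $v_g$, and the path $P_e$ runs from $v$ to $u_e$.*

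**The lightpaths.** We define one path for each vertex and one for each edge of $H$:

- for $v\in V$, with $f,g$ as above, $P_v$ consists of $v_f$, then $B_v$, then $v_g$;
- for $e\in E$, $P_e$ is $B_e$, preceded by the owner of $e$ if there is one.

Each of these paths has $d$ or $d+1$ vertices. Extend it at each end by an edge not on the path, which is possible since all degrees are at least 2. The resulting walk never backtracks and has at most $d+2$ edges, fewer than any cycle of $G$. It is therefore a lightpath, and its internal vertices are those of the original path.

Put the lightpaths obtained from the $P_v$ in $L_1$, and distribute those obtained from the $P_e$ arbitrarily among $L_2,\dots,L_p$. The paths $P_v$ are pairwise disjoint, since each $B_e$ has two distinct ends. The paths $P_e$ are pairwise disjoint, since each vertex owns only one edge. Thus
$$\text{no two lightpaths of the same set share an internal vertex.} \tag{2}$$

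The windows can be read off the paths $P_v$ and $P_e$. They are the blocks $B_e$ and, for each edge $e=\{u,v\}$ and each of its two endpoints $v$, the set
$$W(v,e)=\begin{cases} B_v\cup\{v_e\} & \text{if $v$ does not own $e$,}\\ \{v\}\cup (B_e\setminus\{u_e\}) & \text{if $v$ owns $e$.}\end{cases}$$

*Lemma 1:* Let $e=\{u,v\}\in E$. Then

(a) $W(v,e)$ contains $v$ and $v_e$;

(b) $W(u,e)$ and $W(v,e)$ are disjoint subsets of $B_u\cup B_e\cup B_v$.

*Proof:* In both cases of the definition, $\{v,v_e\}\subseteq W(v,e)\subseteq B_v\cup(B_e\setminus\{u_e\})$, and symmetrically for $u$. It remains to check disjointness. Some endpoint, say $u$, does not own $e$. Then $W(u,e)=B_u\cup\{u_e\}$, which misses $W(v,e)$. ∎

*Lemma 2:* A vertex cover $C$ of $H$ yields a feasible assignment of cost at most $|C|+|E|$. Conversely, a feasible assignment of cost $r$ yields, in polynomial time, a vertex cover of $H$ of size at most $r-|E|$.

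*Proof:* Let $C$ be a vertex cover. Write each edge as $e=\{u,v\}$ with $u\in C$, and select the vertex $v_e$. Let $S$ consist of $C$ and the $|E|$ selected vertices. By Lemma 1(a), $S$ meets $W(u,e)$ at $u$, and it meets $W(v,e)$ and $B_e$ at $v_e$. So $S$ meets every window. Letting each lightpath use a regenerator exactly at its internal vertices in $S$ is therefore feasible. By (2), the cost is at most $|S|=|C|+|E|$.

Conversely, given a feasible assignment of cost $r$, let $S=\{x\mid \mathrm{reg}(x)\ge1\}$. Then $|S|\le r$, and $S$ meets every window. Let $C$ consist of

- every $v\in V$ with $S\cap B_v\ne\emptyset$, and
- one endpoint of every $e\in E$ with $|S\cap B_e|\ge2$.

Consider an edge $e=\{u,v\}$. If $S$ meets $B_u$ or $B_v$, the first rule covers $e$. Otherwise Lemma 1(b) gives $|S\cap B_e|\ge2$, and the second rule covers $e$. So $C$ is a vertex cover. Every $B_e$ is a window, so $|S\cap B_e|\ge1$ for all $e$. As the blocks partition $V(G)$, we get
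$$|C|\;\le\;\sum_{v\in V}|S\cap B_v|+\sum_{e\in E}\bigl(|S\cap B_e|-1\bigr)\;=\;|S|-|E|\;\le\; r-|E|. \qquad ∎$$

*Theorem 1:* Let $d,p\ge2$ be fixed. Unless P = NP, $(d,p)$-TR has no PTAS, even when $\Delta(G)\le3$ and every lightpath has length at most $d+2$, and hence at most $2d$.

*Proof:* The instance built from $H$ obeys both restrictions. By Lemma 2, its optimum is at most $\tau(H)+|E|$, and any $(1+\varepsilon)$-approximate solution gives in polynomial time a vertex cover of $H$ of size at most
$$(1+\varepsilon)\bigl(\tau(H)+|E|\bigr)-|E|\;=\;(1+\varepsilon)\,\tau(H)+\varepsilon|E|\;\le\;(1+4\varepsilon)\,\tau(H),$$
where the inequality is (1). A PTAS would thus give one for MINIMUM VERTEX COVER in cubic graphs, and Fact 1 applies. ∎

## IV. The case of shorter lightpaths

A lightpath of length at most $d$ has no window and needs no regenerator. The only length bound left to examine is therefore $d+1$, and here the answer depends on $p$.

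*Proposition 1:* For every $d\ge2$, $(d,2)$-TR is solvable in polynomial time when all lightpaths have length at most $d+1$.

*Proof:* Discard the lightpaths of length at most $d$, and let $N$ be the number that remain. Each of them needs one regenerator, at any internal vertex, and we may restrict attention to assignments that give it just that one. Form a bipartite graph by joining $\ell\in L_1$ to $\ell'\in L_2$ whenever they share an internal vertex. Compute a maximum matching, and let $\nu$ be its size. Serving each matched pair at a common internal vertex, and the other lightpaths anywhere, costs at most $N-\nu$.

Now suppose that a feasible assignment serves $a_x$ lightpaths of $L_1$ and $b_x$ lightpaths of $L_2$ at each vertex $x$. Pairing lightpaths served at the same vertex gives a matching of size $\sum_x\min(a_x,b_x)$. Hence the cost is $\sum_x\max(a_x,b_x)=N-\sum_x\min(a_x,b_x)\ge N-\nu$. ∎

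*Proposition 2:* Let $d\ge2$ and $p\ge3$ be fixed. Unless P = NP, $(d,p)$-TR has no PTAS, even when $\Delta(G)\le3$ and every lightpath has length $d+1$.

*Proof:* Keep the network of Section III, but extend each window to a lightpath of its own, by one edge at each end. For each $v\in V$, put the lightpaths of the three windows $W(v,\cdot)$ in $L_1$, $L_2$, and $L_3$, one in each. For each $e=\{u,v\}$, put the lightpath of $B_e$ in one of these three sets that was used for neither $W(u,e)$ nor $W(v,e)$. Leave any further sets empty.

The only windows meeting $B_v$ are the three $W(v,\cdot)$. The only windows meeting $B_e$ are $B_e$, $W(u,e)$, and $W(v,e)$, and the last two are disjoint by Lemma 1(b). So (2) holds again. The proof of Lemma 2 depends only on (2) and on the family of windows, which is unchanged. The calculation in the proof of Theorem 1 therefore applies. ∎

## V. Conclusions and further research

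We derived the hardness theorem of [2] from vertex cover in cubic graphs by one reduction, with one lightpath per vertex and one per edge. Assuming P $\ne$ NP, for each $d\ge2$ the least length bound that rules out a PTAS is $d+2$ when $p=2$ and $d+1$ when $p\ge3$. Below these bounds the problem is solvable exactly in polynomial time.

The reduction loses the same factor of 4 in $\varepsilon$ as the original one, so it does not narrow the gap to the approximation algorithm of [2]. It also needs vertices of degree 3, and so it does not address the question, raised in [2], of the complexity of $(d,p)$-TR when the network is a path and $d\ge3$.
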